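# Tight Bounds on the Price of Sinking for Separable Assignment Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *separable assignment game*, each of $n$ bins claims a set of items that satisfies its packing constraint. Item $j$ goes to the claimant $i$ with the largest value $f_{ij}\ge 0$, and ties are shared equally. Fleischer, Goemans, Mirrokni and Sviridenko introduced these games to model distributed caching. They showed that Nash equilibria are within a factor 2 of the optimum, but that best responses can cycle forever. We ask how much value is produced while they cycle.

When a uniformly random bin plays a best response at each step, the worst long-run loss is called the *price of sinking*. The best bound known for these games was $n+1$. We prove the following.

1. For arbitrary packing constraints, the price of sinking is at most $(1+o(1))\sqrt{n/\ln n}$.
2. This bound is tight, including the leading constant, even for caches that have only a bandwidth constraint.

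The games attaining the constant are very large. We also give caching games with unit-size files and $O(n^2)$ requests in which every sink equilibrium loses a factor $\Omega(\sqrt{n/\log n})$. Finally, if values are rounded down to powers of two before bins are ranked and paid, then every sink equilibrium is within a factor 6 of the optimum.

## 1 Introduction

Fleischer, Goemans, Mirrokni and Sviridenko [5] studied the *separable assignment problem* (SAP), in which every bin has its own downward-closed family of feasible sets of items. Besides approximation algorithms, they proposed a decentralized mechanism: each bin chooses its own set, and each item pays the bin that serves it best. The mechanism covers the generalized assignment problem (GAP), where each bin has a knapsack constraint. It also covers the following caching problems, whose bins are caches and whose items are requests.

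*Bandwidth constraints* (IBDC): Each request uses a given amount of bandwidth, and each cache has a bandwidth limit. This is a special case of GAP.

*Capacity constraints* (CapDC): Each request has a type, the file it asks for. A cache stores types up to its capacity and may serve any requests of those types. In *uniform* CapDC all types have the same size. CapDC contains IBDC, and CapIBDC imposes both kinds of constraint.

The mechanism has price of anarchy at most 2. However, pure equilibria need not exist, so bins that keep making best responses may never reach a state to which this guarantee applies [5]. In this paper we determine the worst-case performance of the mechanism when the bins keep responding in random order.

**Our Results.** For the SAP, GAP, IBDC, CapDC and CapIBDC games with $n$ bins, the worst-case price of sinking is

$$(1+o(1))\sqrt{n/\ln n}.$$

The upper bound (Section 2) holds with $n$ replaced by the largest number of bins that value a single item. It loses only a factor $1/\beta$ if bins use a $\beta$-approximation algorithm for the single-bin subproblem. Up to a constant factor, it already applies to the average over the first $n\ln n$ steps, from any starting profile.

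We give two lower bounds. The first (Section 3) is a uniform CapDC game of polynomial size in which every sink equilibrium loses a factor $\Omega(\sqrt{n/\log n})$. This game has no pure Nash equilibrium; whether such uniform games exist was left open in [5]. The second (Section 4) is an IBDC game of superexponential size that attains the leading constant. The same method shows that a fixed cyclic order of moves can lose a factor $n/3$. In Section 5, we show that rounding the values reduces the loss under random order to 6.

The following informal calculation explains the rate. Suppose all bins value an item almost equally. A bin that captures it from a rival earns its full value, while the social value hardly changes. If the item is captured by every mover who ranks at most $g$ places above its holder, then it reaches the top of the ranking after about $2n/g$ captures and $2n^2/g^2$ steps. Defeated bins keep their claims until they move again, so about $n\ln g$ further steps pass before the item can start over. The number of captures per $n$ steps is therefore

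$$\frac{2n/g}{2n/g^2+\ln g},$$

whose maximum is asymptotic to $\sqrt{n/\ln n}$.

**Previous Work.** Sink equilibria and the price of sinking are due to Goemans, Mirrokni and Vetta [6]. They proved that the worst case over the valid-utility games of Vetta [13] lies between $n$ and $n+1$. SAP games are valid-utility games [5], and to our knowledge $n+1$ was the best bound available for them. Our results show that they are polynomially better than the general class. For uniform IBDC games without ties, strict best responses cannot cycle [5], and our lower bounds do not concern that case.

Other work gives guarantees under different assumptions. Roughgarden [11] treats best responses in smooth potential games. Blum, Hajiaghayi, Ligett and Roth [3] treat players who minimize regret. Konda, Chandan and Marden [8] show that smoothness alone does not bound the price of sinking, and they obtain bounds when every payoff is close to the social value. Berger, Feldman, Neiman and Rosenthal [2] compare orders of play in other games.

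We borrow several ideas. Patience sorting and its relation to monotone subsequences are classical; see Aldous and Diaconis [1]. Accepting only values in a short window above the current one comes from the online selection of increasing subsequences, studied by Samuels and Steele [12]. Fabrikant and Papadimitriou [4] and Mirrokni and Skopalik [9] simulate machines by best responses to prove hardness results, and our use of contested items to transmit a state is close to [9]. We identify the latest mover by a simple form of bounded time-stamps [7].

**The Game.** There are $n$ bins, a finite set of items, values $f_{ij}\ge0$, and a downward-closed family $\mathcal I_i$ for each bin $i$. A *profile* is a vector $S=(S_1,\dots,S_n)$ with $S_i\in\mathcal I_i$. Bin $i$ *claims* the items in $S_i$. Let $v_j(S)$ be the largest $f_{ij}$ over the claimants of $j$, or zero if there are none. This amount is divided equally among the claimants that attain it, and $\alpha_i(S)$ denotes the total received by bin $i$. The *social value* is $\gamma(S)=\sum_jv_j(S)$, and its maximum is OPT.

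In the caching problems, $f_{ij}$ is a reward $R_j$ minus a connection cost $c_{ij}\ge 0$. Every nonnegative matrix has this form, so we specify $f$ directly.

In each step of the *random walk*, a bin is chosen uniformly and independently of the past, and it switches to a best response. Ties between best responses are resolved by an arbitrary, possibly randomized, rule that depends on the current profile. All our results hold for every such rule.

A *sink equilibrium* is a closed communicating class of this Markov chain. Its *value* is the expectation of $\gamma$ under its stationary distribution. The *price of sinking* is OPT divided by the smallest value of a sink equilibrium. In a *$\beta$-response walk*, where $0<\beta\le1$, the mover need only obtain a $\beta$ fraction of its best-response payoff.

We write $[n]=\{1,\dots,n\}$ and $H_k=\sum_{s=1}^k1/s$, with $H_0=0$.

## 2 The Upper Bound

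In this section, we bound the price of sinking of every SAP game. We first reduce the problem to a single item of value one. We then construct a potential function for that item which is valid however the bins behave.

**THEOREM 2.1.** *There are numbers $\rho=\rho(\ell)=(1+o(1))\sqrt{\ell/\ln\ell}$, for $\ell\ge3$, with the following property. Consider a $\beta$-response walk $S^0,S^1,\dots$ in a SAP game in which each item has positive value for at most $\ell$ bins.*

*(a) Every stationary distribution satisfies $\mathrm{OPT}\le(1+\rho/\beta)\,\mathbf E[\gamma]$.*

*(b) For every initial profile and every integer $T\ge n\ln\ell$,*

$$\frac1{T+1}\sum_{t=0}^T\mathbf E[\gamma(S^t)]\ \ge\ \frac{\beta\,\mathrm{OPT}}{6\rho+2}.$$

*Proof.* Fix a profile $S$, and let $S^{(i)}$ be the result of a $\beta$-response by bin $i$. Let $(\Omega_1,\dots,\Omega_n)$ be an optimal profile with disjoint sets. By playing $\Omega_i$, bin $i$ would receive $f_{ij}$ from every $j\in\Omega_i$ with $f_{ij}>v_j(S)$. Hence

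$$\sum_i\alpha_i(S^{(i)})\ \ge\ \beta\sum_i\sum_{j\in\Omega_i}\bigl(f_{ij}-v_j(S)\bigr)\ \ge\ \beta\bigl(\mathrm{OPT}-\gamma(S)\bigr).\tag{2.1}$$

For each item $j$, rank the bins in increasing order of $f_{ij}$, breaking ties uniformly at random. This randomness is used only in the analysis, and we write $\mathbf E_\pi$ for the expectation over it. For $\theta>0$, let $X_{j\theta}(S)$ be the set of claimants of $j$ with $f_{ij}\ge\theta$. Then

$$\gamma(S)=\sum_j\int_0^\infty\mathbf 1[X_{j\theta}(S)\ne\emptyset]\,d\theta,$$

$$\alpha_i(S)=\sum_j\mathbf E_\pi\int_0^\infty\mathbf 1[i\text{ is the top member of }X_{j\theta}(S)]\,d\theta.$$

The ranking identifies the bins with $f_{ij}\ge\theta$ with $[p]$ for some $p\le\ell$. Using the function $\Phi$ of Lemma 2.1 below, define

$$\Psi(S)=\sum_j\mathbf E_\pi\int_0^\infty\Phi(X_{j\theta}(S))\,d\theta.$$

Apply the lemma for each $j$, each $\theta$ and each ranking. This gives $0\le\Psi\le(2\rho\ln\ell)\,\gamma$ and

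$$\sum_i\alpha_i(S^{(i)})\ \le\ \rho\,\gamma(S)+\sum_i\bigl(\Psi(S^{(i)})-\Psi(S)\bigr).\tag{2.2}$$

Let $y_t=\mathbf E[\gamma(S^t)]$. Since the mover is uniform, (2.1) and (2.2) imply

$$\beta\,\mathrm{OPT}\ \le\ (\rho+\beta)\,y_t+n\,\mathbf E\bigl[\Psi(S^{t+1})-\Psi(S^t)\bigr].$$

The last term vanishes under a stationary distribution, which proves (a). For (b), summing over the first $t$ steps gives

$$\beta t\,\mathrm{OPT}\le(\rho+\beta)\sum_{s<t}y_s+(2\rho\,n\ln\ell)\,y_t.$$

Now sum over $t=1,\dots,T$ and use $n\ln\ell\le T$. We obtain $\frac12\beta T(T+1)\,\mathrm{OPT}\le(3\rho+1)\,T\sum_{s=0}^Ty_s$. ∎

**A Potential for One Item.** Set

$$\kappa=\left\lceil\frac{\sqrt\ell}{\ln^3\ell}\right\rceil,\qquad h=H_\kappa,\qquad g=\sqrt{\frac{2\ell}h},\qquad d=\frac\ell{\ln^2\ell},$$

$$\rho=\frac g2+\frac{2d}g+\frac{(\kappa+1)\ell}d+3.$$

Since $h=(\frac12+o(1))\ln\ell$, the first term of $\rho$ is $(1+o(1))\sqrt{\ell/\ln\ell}$. The other terms are $O(\sqrt\ell/\ln\ell)$. We use the convention $\max\emptyset=0$.

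**LEMMA 2.1.** *For every $p\le\ell$ there is a function $\Phi:2^{[p]}\to[0,2\rho\ln\ell]$ with $\Phi(\emptyset)=0$ such that, for every $X\subseteq[p]$ and all choices $X_i\in\{X\cup\{i\},\,X\setminus\{i\}\}$,*

$$\sum_{i=1}^p\Bigl(\mathbf 1[i=\max X_i]+\Phi(X)-\Phi(X_i)\Bigr)\ \le\ \rho\cdot\mathbf 1[X\ne\emptyset].\tag{2.3}$$

*Proof.* For $u\in[p]$, let $k_u$ be the number of members of $X$ that are at least $u$. Define the following functions of $X$:

$$L=\max X,\qquad M=\frac1h\sum_uH_{\min(k_u,\kappa)},\qquad N=\sum_u\min(k_u,\kappa+1),$$

$$\Gamma=\min\{L,\ M+d+g\},\qquad \Phi=\frac\Gamma g+\frac Nd+\mathbf 1[X\ne\emptyset].$$

All of them are nondecreasing under inclusion. Since $\ell/g=hg/2$, we have $\Phi\le h\rho\le2\rho\ln\ell$.

Let $D$ be the number of positions $u$ with $1\le k_u\le\kappa$. Only positions $u\le L$ contribute to $M$. Each contributes at most one, and exactly one if $k_u>\kappa$. Therefore

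$$M\le L\le M+D,\qquad M\le\Gamma\le M+d+g.\tag{2.4}$$

If $X=\emptyset$, then (2.3) follows from $\Phi(\{i\})\ge1$. Assume that $X\neq\emptyset$.

*Members of $X$.* The indicators of these terms add up to at most one. Removing $i$ lowers $k_u$ by one exactly when $i\ge u$, and there are $k_u$ such members. Thus

$$\sum_{i\in X}\bigl(M(X)-M(X\setminus\{i\})\bigr)=\frac Dh,\qquad\sum_{i\in X}\bigl(N(X)-N(X\setminus\{i\})\bigr)\le(\kappa+1)\ell.$$

Removing a member other than the top one leaves $L$ unchanged, so $\Gamma$ falls by no more than $M$ does. When the top member is removed, (2.4) shows that $\Gamma$ falls by at most $d+g$ more than $M$ does. The last term of $\Phi$ falls only if $|X|=1$. Altogether, the members contribute at most

$$\frac D{gh}+\frac dg+\frac{(\kappa+1)\ell}d+3.\tag{2.5}$$

*Nonmembers.* By monotonicity, the term of a nonmember $i$ can be positive only if $i$ joins $X$ and $i=L+r$ for some $r\ge1$. We distinguish two cases.

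If $D\ge d$, then such a move increases $N$ by at least $D$, and so it increases $\Phi$ by at least one. The nonmembers contribute at most zero. Also $D/(gh)\le\ell/(gh)=g/2$, so (2.5) is at most $\rho$.

If $D<d$, then $M+d\ge L$ by (2.4). The move therefore takes $\Gamma$ from $L$ to at least $L+\min(r,g)$. The nonmembers contribute at most $\sum_{r\ge1}\max(0,1-r/g)\le g/2$. Since $D/(gh)\le d/g$, adding (2.5) again gives at most $\rho$. ∎

## 3 A Lower Bound for Uniform Caching

In this section, we show that the order of growth in Theorem 2.1 is attained by small games with unit-size files. Most of the caches will play patience sorting, and a few others will form a clock that restarts it.

**Patience Sorting.** Consider a row of piles of numbered players. Players may leave at any time. An arriving player joins the first pile that contains no player with a larger number.

**LEMMA 3.1.** *Consider $q$ consecutive arrivals, and let $\Lambda$ be the length of their longest strictly decreasing subsequence.*

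*(a) If $Z$ piles are initially nonempty, then at most $Z+\Lambda$ piles are ever nonempty during this period.*

*(b) Suppose that, for every $s$, any $s$ specified arrivals are strictly decreasing with probability at most $1/s!$. Then $\mathbf E[\Lambda]\le6\sqrt q$.*

*Proof.* Number the initially empty piles in order. A player who joins pile $s>1$ finds an earlier arrival with a larger number on pile $s-1$. By induction, the player ends a decreasing subsequence of length $s$. This proves (a).

For (b), assume $q\ge1$. When $s\ge2e\sqrt q$, we have $\Pr[\Lambda\ge s]\le\binom qs/s!\le(e^2q/s^2)^s\le4^{-s}$. Hence $\mathbf E[\Lambda]\le2e\sqrt q+\frac13\le6\sqrt q$. ∎

**THEOREM 3.1.** *For every sufficiently large $n$, there is a uniform CapDC game with $n$ caches and $O(n^2)$ requests in which every sink equilibrium has value $O(\sqrt{(\log n)/n})\cdot\mathrm{OPT}$. The game has no pure Nash equilibrium.*

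*Proof.* Let $m$ be the smallest odd integer that is at least $\log_2n$, and let $w=n-m$. There are $2w$ types of size one. The caches are *workers* $1,\dots,w$ of capacity one and *controllers* $c_1,\dots,c_m$ of capacity $w$, indexed cyclically. Let $\delta=1/(4n^2)$ and $\epsilon=\delta/(3w)$. Type $k\in[2w]$ has the following requests.

- One *main* request, of value $1+\epsilon(i+2w-k)$ to worker $i$. This value lies strictly between $1$ and $1+\delta$.
- For each worker $i$, a *bonus* request, of value $\delta$ to $i$ and $2\delta$ to $c_m$.
- For each $a\in[m]$, a *clock* request, of value $\delta$ to $c_a$ and $2\delta$ to $c_{a-1}$.

All other values are zero, and claims of value zero affect no payoff. *Pile* $k$ is the set of workers who claim the main request of type $k$. Clearly $\mathrm{OPT}\ge w$. The bonus and clock requests are worth at most one in total, so $\gamma$ is at most one plus twice the number of nonempty piles.

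*The controllers.* Every type has positive value for every controller. After a best response, $c_a$ therefore stores a set $Y_a$ of exactly $w$ types, and it claims all requests of these types that are worth $2\delta$ to it. When $c_{a-1}$ plays in this way, a type outside $Y_{a-1}$ pays $c_a$ exactly $\delta$ more than a type inside. So $c_a$ responds with the complement of $Y_{a-1}$. Since $m$ is odd, there is no pure Nash equilibrium.

Take any profile in a sink equilibrium, let $c_1,\dots,c_m$ move in this order, and start the walk from the result. Now $Y_1=Y_m$, while $Y_a$ is the complement of $Y_{a-1}$ for every $a\neq1$. Say that $c_1$ holds the *token*. A controller without the token keeps its set when it moves. When the holder moves, it complements its set, and the token passes to the next controller.

An *epoch* is one full circuit of the token. The sequences of movers in different epochs are independent and identically distributed. The length $\tau_e$ of epoch $e$ is a sum of $m$ independent geometric variables of mean $n$. Thus $\mathbf E[\tau_e]=nm$ and $\mathbf E[\tau_e^2]\le2(nm)^2$. The set $Y_m$ changes only at the last step of an epoch. Call its complement during the epoch the *bank* of that epoch. Two disjoint banks alternate.

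*The workers.* Worker $i$ can earn more than $1+\delta$ from a type exactly when the type is in the bank and its pile contains no worker with a larger number. Such a type exists, because the bank has $w$ piles and there are only $w-1$ other workers. Among these types, the one with the smallest index pays most. So the workers play patience sorting on the bank.

Let $Z_e$ be the number of workers who do not move in epoch $e$. In each of the $m$ stages of an epoch, the token holder moves before a given worker with probability $\frac12$. Hence $\mathbf E[Z_e]=w2^{-m}\le1$.

Let $\Lambda_e$ be the length of the longest strictly decreasing subsequence of the workers moving in epoch $e$. Given the times and identities of the controllers' moves, these workers are independent and uniform. Lemma 3.1(b) gives $\mathbf E[\Lambda_e\mid\tau_e]\le6\sqrt{\tau_e}$.

At the start of epoch $e\ge2$, its bank has at most $Z_{e-1}$ nonempty piles. During the epoch, nobody joins the other bank. By Lemma 3.1(a), the number of nonempty piles throughout epoch $e\ge3$ is at most

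$$V_e=Z_{e-1}+\Lambda_e+Z_{e-2}+\Lambda_{e-1}.$$

By the law of large numbers, the long-run average number of nonempty piles is at most

$$\frac{\mathbf E[\tau_eV_e]}{\mathbf E[\tau_e]}\ \le\ 2+6\sqrt{nm}+\frac{6\,\mathbf E[\tau_e^{3/2}]}{nm}\ =\ O(\sqrt{n\log n}).$$

The long-run average of $\gamma$ is the value of the sink equilibrium, and $\mathrm{OPT}\ge n-m$. ∎

## 4 The Leading Constant

In this section, we match Theorem 2.1 up to a factor $1+o(1)$. We first show that a bandwidth constraint can force the bins to follow any finite protocol for capturing items. We then design a protocol in which almost every item in use is captured at the best possible rate.

**4.1 Simulating a Protocol.** A *protocol of width $K$* has a finite set of at least $nK$ *piles*, each with its own strict ranking of the $n$ bins. It also has a finite set of states, an initial state $z_0$, and a transition function $\mathrm{next}(z,i)$. Each state specifies the piles claimed by each bin, and in $z_0$ there are no claims.

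In the transition from $z$ to $\mathrm{next}(z,i)$, only the claims of bin $i$ change. Afterwards bin $i$ claims exactly $K$ piles, and on each of them it outranks all other claimants. A pile is *occupied* if it has a claimant.

**LEMMA 4.1.** *For every protocol of width $K$ with $n\ge3$ bins, there are an IBDC game with $\mathrm{OPT}\ge nK$ and an initial profile such that the following hold for every sequence of movers.*

*(a) Every best response along the sequence is unique.*

*(b) The claims on piles are those of the protocol, run on the same sequence with immediate repetitions of a mover deleted.*

*(c) The social value is at most one plus the number of occupied piles.*

*Proof.* Besides its piles, each bin will display a *note*, consisting of a protocol state and one bit for each other bin. For $a<b$, say that $a$ is *later* than $b$ if the bits they hold for each other agree. Otherwise $b$ is later than $a$.

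Given notes $\sigma=(\sigma_a)_{a\ne i}$ of the other bins, define the *reply* of bin $i$ as follows. Its bits are the unique ones that make $i$ later than every other bin. Its state is $\mathrm{next}(z,i)$, where $z$ is the state in the note of the bin $a\ne i$ that is later than all remaining bins other than $i$. If there is no such bin, take $z=z_0$.

*The requests.* Every pile is a request, for which all bins are eligible, ranked as in the protocol.

For all $a\ne i$ and every possible note $\nu$ of $a$, there is a *signal* $y(a,i,\nu)$. Only $a$ and $i$ are eligible for it, and $a$ outranks $i$. Bin $a$ *displays* $\nu$ if, for every $i\neq a$, it claims all the signals $y(a,i,\cdot)$ except $y(a,i,\nu)$.

For each $i$ and $\sigma$, define the *bundle* $B(i,\sigma)$. It consists of the $K$ piles of $i$ in the state of the reply, the signals that $i$ needs in order to display the reply, and the signals $y(a,i,\sigma_a)$ for $a\ne i$. For each bundle there is one further request, the *filler* $u(i,\sigma)$, for which only $i$ is eligible.

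*Bandwidths and values.* Give the piles and signals distinct powers of two $d_j\ge1$ as weights, and write $d(\cdot)$ for total weight. Let $C$ be an integer larger than twice their total weight. Give the filler $u(i,\sigma)$ weight $C-d(B(i,\sigma))$, which exceeds $C/2$.

Request $j$ uses bandwidth $d_j$, plus $C+1$ if it is a pile. Every bin has bandwidth $K(C+1)+C$.

Let $J$ be the set of all requests, $\eta=1/(1+d(J))$ and $\epsilon=\eta/(2n|J|)$. If bin $i$ is eligible for $j$ and has rank $p_{ij}\in[n]$, with larger ranks better, set

$$f_{ij}=\mathbf 1[j\text{ is a pile}]+\eta\,d_j+\epsilon\,p_{ij}.$$

Otherwise set $f_{ij}=0$. Over all requests, the $\epsilon$-terms sum to less than $\eta$, and the last two terms together sum to less than one. This proves (c). Any $K$ piles fit in a bin, so $\mathrm{OPT}\ge nK$.

*Best responses.* Suppose that the bins other than $i$ display $\sigma$, and that $i$ outranks all other claimants of the piles in $B(i,\sigma)$. Then $B(i,\sigma)\cup\{u(i,\sigma)\}$ is feasible and $i$ wins all of it, for a payoff of at least $K+\eta C$. We claim that no other feasible set pays this much.

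Let $F$ be a feasible set with payoff at least $K+\eta C$. Let $F'\subseteq F$ consist of the requests that pay a positive amount, and let $k$ be the number of piles in $F'$. The payoff is less than $k+\eta\,d(F')+\eta\le k+1$. Thus $k\ge K$, and the bandwidth limit forces $k=K$ and $d(F)\le C$. The same estimate now gives $d(F')>C-1$. Hence $F'=F$ and $d(F)=C$.

A set of weight $C$ contains exactly one filler. This filler pays $i$, so it is $u(i,\sigma')$ for some $\sigma'$. By uniqueness of binary expansions, the rest of $F$ is $B(i,\sigma')$. Every signal $y(a,i,\sigma'_a)$ pays $i$, so $a$ does not claim it. Therefore $\sigma'=\sigma$, proving the claim.

*The simulation.* Initially, each bin claims only the signals that display a note with state $z_0$. The bits are chosen so that "later" is a linear order. The first mover thus reads $z_0$ and performs the first transition.

Inductively, the previous mover is later than all other bins and displays the current protocol state. A different mover reads this state and, by the claim, performs the next transition. If the previous mover is chosen again, it faces the same strategies as before, so its unique best response is unchanged. This proves (a) and (b). ∎

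*Remark.* The random order in Theorem 2.1 is essential. Take $K=1$ and two rows of $n$ piles, with bins ranked by number. Let the protocol play patience sorting on the two rows alternately, for $n$ steps each. Under the cyclic order $1,\dots,n,1,\dots,n,\dots$, at most two piles are ever occupied. Hence $\gamma\le3$ at all times, while $\mathrm{OPT}\ge n$.

**4.2 An Optimal Protocol.** Let $n$ be large, and set

$$T=\left\lceil\tfrac12n\ln n\right\rceil,\qquad g=\left\lfloor\sqrt{2n^2/T}\right\rfloor,\qquad M=n^n,\qquad K=\frac{gM}n.$$

Thus $g=(2+o(1))\sqrt{n/\ln n}$. Time is divided into *epochs* of $T$ steps, which use two banks of piles alternately. Each bank contains:

- a *main* pile for every $r\in[n]^n$, which ranks bin $i$ by $r_i$, with ties broken by number;
- $K$ rows of $n$ *reserve* piles, which rank the bins by number.

At the start of an epoch, every main pile $r$ of its bank is given *level* $\lambda(r)=0$. The pile is *clean* for this epoch if it has no claimant at that moment. When bin $i$ moves, the following happens.

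1. Bin $i$ drops all its claims.
2. Each main pile $r$ of the bank with $\lambda(r)<r_i\le\lambda(r)+g$ *accepts* $i$, and its level becomes $r_i$.
3. Bin $i$ claims all clean piles that accepted it. If there are $K-s$ of these, we call $s$ the *shortfall*.
4. In each of the first $s$ reserve rows of the bank, $i$ claims one pile according to patience sorting.

**LEMMA 4.2.** *These rules define a protocol of width $K$.*

*Proof.* We first show that at most $K$ piles accept the mover, whatever the sequence of movers. Fix a step with mover $i$, and fix all coordinates of $r$ except $r_i$. Let $\lambda'$ be the level that $r$ would have before this step if all moves of $i$ in the epoch were skipped. It does not depend on $r_i$.

If $r$ accepts $i$ now, then it has not accepted $i$ earlier in the epoch, since levels never decrease. So its level is $\lambda'$, and $r_i\in(\lambda',\lambda'+g]$. Hence at most $gn^{n-1}=K$ piles accept, and $0\le s\le K$.

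Every other claimant $a$ of a clean pile was accepted in this epoch, so $r_a\le\lambda(r)<r_i$ just before the pile accepts $i$. Step 4 is always possible, because each of the other $n-1$ bins holds at most one pile in a row. Finally, the claims, levels, clean piles, current bank and position in the epoch take finitely many values. The reachable combinations are the states. ∎

After immediate repetitions are deleted from the random walk, the first mover is uniform, and each later mover is uniform among the $n-1$ bins different from its predecessor. We analyze the protocol on this sequence.

**LEMMA 4.3.** *At every step, the expected number of occupied piles is at most $(1+o(1))K\sqrt{n\ln n}$, where the $o(1)$ term depends only on $n$.*

*Proof.* Fix an epoch. Let $Z$ be the number of bins that did not move in the preceding epoch, with $Z=0$ for the first epoch. Then

$$\mathbf E[Z]\le n\Bigl(1-\frac1{n-1}\Bigr)^{T-1}\le ne^{-T/n}\le\sqrt n.$$

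At most $KZ$ piles of the bank are occupied when the epoch starts. Since $K\sqrt n=Mg/\sqrt n=o(M)$, the expected number of main piles that are not clean is $o(M)$.

*The shortfall is small.* Call $r$ *regular* if, for every interval $I\subseteq[n]$ with $|I|\le g$, the number of bins with $r_i\in I$ differs from $|I|$ by at most $g^{2/3}$. For uniform $r$, this number is binomial with mean $|I|$. By the Chernoff bound, all but a fraction $2ng\,e^{-g^{1/3}/3}=o(1)$ of the main piles are regular.

Fix a regular $r$, and condition on the history before the epoch. Suppose its level before some step is at most $n-g$. For each $x\in[g]$, the conditional probability that the level rises by at least $x$ in that step is

$$\frac{g-x+1+O(g^{2/3})}n.$$

So the pile accepts with conditional probability $(1+o(1))g/n$. The rise has conditional mean $(1+o(1))g^2/(2n)\le(1+o(1))n/T$ and conditional second moment $O(g^3/n)$.

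Let $\tau\le T$ be the number of steps of the epoch that begin with level at most $n-g$. These are the first $\tau$ steps. Let $Q$ be the sum, over these steps, of the rise minus its conditional mean. This is a stopped martingale, so

$$\mathbf E[Q^2]=O(Tg^3/n)=O(ng)=o(n^2).$$

If $\tau<T$, then $n-g<(1+o(1))n\tau/T+|Q|$. In all cases, therefore, $\tau/T\ge1-o(1)-|Q|/n$, and so $\mathbf E[\tau]=(1-o(1))T$. It follows that $r$ accepts at least $(1-o(1))gT/n$ times in expectation.

Whether a pile is clean is decided before the epoch. Summing over the clean regular piles, the expected number of claims made in Step 3 is at least $(1-o(1))MgT/n=(1-o(1))KT$. The shortfalls $s_1,\dots,s_T$ of the epoch thus satisfy

$$\mathbf E\Bigl[\sum_ts_t\Bigr]=o(KT).\tag{4.1}$$

*Few reserve piles are used.* Row $k$ receives $q_k=|\{t:s_t\ge k\}|$ arrivals, and $\sum_kq_k=\sum_ts_t$.

Renaming the bins by a permutation preserves the distribution of the whole sequence of movers. It also leaves every shortfall unchanged, because it merely permutes the main piles through their coordinates. We may therefore condition on the sequence up to renaming. This fixes the steps that use row $k$, while the names remain uniformly random, so Lemma 3.1(b) applies to each row.

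By Lemma 3.1, the Cauchy–Schwarz inequality and (4.1), the expected number of reserve piles of the bank that are ever occupied in the epoch is at most

$$K\,\mathbf E[Z]+6\sum_{k=1}^K\mathbf E\bigl[\sqrt{q_k}\bigr]\ \le\ K\sqrt n+6\Bigl(K\,\mathbf E\Bigl[\sum_ts_t\Bigr]\Bigr)^{1/2}=o(K\sqrt T).$$

This bank receives no new claims in the following epoch. Counting all main piles of both banks as occupied, the expected number of occupied piles at any step is at most

$$2M+o(K\sqrt T)=\frac{2n}gK+o(K\sqrt T)=(1+o(1))K\sqrt{n\ln n}.\qquad∎$$

**THEOREM 4.1.** *For each of the classes IBDC, GAP, CapDC, CapIBDC and SAP, the supremum of the price of sinking over games with $n$ bins is $(1+o(1))\sqrt{n/\ln n}$.*

*Proof.* The upper bound is Theorem 2.1(a) with $\ell=n$ and $\beta=1$. All the listed classes contain IBDC, so for the lower bound we apply Lemma 4.1 to the protocol above.

The times at which the random walk repeats a mover are independent of the sequence left after deleting the repetitions. By Lemma 4.3, at every time $t$,

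$$\mathbf E[\gamma(S^t)]\le(1+o(1))K\sqrt{n\ln n}+1.$$

The time averages of the left side converge to a convex combination of values of sink equilibria. Some sink equilibrium therefore has value at most the right side, while $\mathrm{OPT}\ge nK$. ∎

## 5 A Rounding Mechanism

In this section, we show that the loss becomes constant if small differences in value are ignored. A provider who pays marginal contributions already avoids cycles, since best responses then follow the local search of [5]. The change considered here keeps the rule that the best claimants receive the entire payment for an item.

Let $f'_{ij}$ be $f_{ij}$ rounded down to an integer power of two, with zero left unchanged. The provider runs the game with the values $f'$. Write $\alpha'_i$, $v'_j$, $\gamma'$ and $\mathrm{OPT}'$ for the quantities of this game. The true value of the resulting assignment is at least $\gamma'$.

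**THEOREM 5.1.** *For every SAP instance, every sink equilibrium of the rounded game satisfies $\mathbf E[\gamma']\ge\mathrm{OPT}/6$.*

*Proof.* For a power of two $v$, let $k_{jv}(S)$ be the number of claimants of $j$ with $f'_{ij}=v$. We use a potential of Rosenthal's type [10]:

$$\Psi(S)=\sum_j\sum_vv\,H_{k_{jv}(S)}.$$

Consider a move of bin $i$ from $S$ to $S^{(i)}$ and an item $j$ with $f'_{ij}=v>0$. Write $k=k_{jv}(S)$. We bound the contribution of $j$ to $\alpha'_i(S^{(i)})+\Psi(S)-\Psi(S^{(i)})$.

If $i$ does not claim $j$ in $S$, the contribution is at most zero, because a new claim earns at most $v/(k+1)$ and raises $\Psi$ by exactly that amount. If $i$ claims $j$ in $S$, the contribution is at most $v/k$, whether it keeps the claim or drops it.

Summed over all bins, item $j$ thus contributes at most the sum of the distinct powers $v$ with $k_{jv}(S)>0$. This is at most $2v'_j(S)$. Hence (2.2) holds for the rounded game with $\rho=2$. Together with (2.1), it gives $\mathrm{OPT}'\le3\,\mathbf E[\gamma']$ under every stationary distribution. Finally, $\mathrm{OPT}\le2\,\mathrm{OPT}'$. ∎

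## References

[1] D. Aldous and P. Diaconis. Longest increasing subsequences: from patience sorting to the Baik–Deift–Johansson theorem. *Bulletin of the AMS*, 36:413–432, 1999.

[2] N. Berger, M. Feldman, O. Neiman, and M. Rosenthal. Dynamic inefficiency: anarchy without stability. In *SAGT*, 2011.

[3] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC*, 2008.

[4] A. Fabrikant and C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In *SODA*, pages 844–853, 2008.

[5] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. In *SODA*, 2006.

[6] M. Goemans, V. Mirrokni, and A. Vetta. Sink equilibria and convergence. In *FOCS*, pages 142–151, 2005.

[7] A. Israeli and M. Li. Bounded time-stamps. *Distributed Computing*, 6:205–209, 1993.

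[8] R. Konda, R. Chandan, and J. R. Marden. Quality of non-convergent best response processes in multi-agent systems through sink equilibrium. arXiv:2405.20426, 2024.

[9] V. S. Mirrokni and A. Skopalik. On the complexity of Nash dynamics and sink equilibria. arXiv:0902.0382, 2009.

[10] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2:65–67, 1973.

[11] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

[12] S. M. Samuels and J. M. Steele. Optimal sequential selection of a monotone sequence from a random sample. *Annals of Probability*, 9:937–947, 1981.

[13] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, pages 416–425, 2002.
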